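# A Complete Class Theorem for k-fold Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed number of controls, noise in the outcomes biases synthetic control weights. Lim (2024) removes this noise by averaging over $k$ blocks of time, without assuming that factors and shocks are orthogonal. We prove that, if folds may be weighted and may overlap, no other method improves on averaging by more than a constant. Take any estimator of the weights or of the treatment effect, and any bound on its error as a function of the latent factor path. Suppose the bound holds with i.i.d. Gaussian shocks and at most one unmatched white-noise factor, whatever the dependence between factors and shocks. Then a convex program that balances fold averages satisfies the same bound at every factor path, under arbitrarily dependent sub-Gaussian shocks. The constant lost does not depend on the sample size. We deduce the minimax rate for every sign-symmetric class of factor paths, a necessary and sufficient condition for consistency, and finite-sample confidence intervals of optimal order. The proof builds on the recent solution of Talagrand's convexity problem.

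**Keywords:** Synthetic Control, Linear Factor Model, Complete Class, Minimax Rate

**JEL Classification:** C13, C21, C23

## 1 Introduction

When one unit is treated and few controls are available, nearly all information about the counterfactual has to come from the time dimension. The synthetic control method of Abadie and Gardeazabal (2003) and Abadie, Diamond, and Hainmueller (2010) weights the controls so as to reproduce linear combinations of the treated unit's pre-treatment outcomes. The aim is to match its unobserved factor loadings. Ferman and Pinto (2021) showed that matching period by period generally misses these loadings, however long the sample, because the outcomes are noisy.

Several remedies are known. Ferman (2021) and Hirshberg (2021) use many controls, and Fry (2024) uses additional units as instruments. A third remedy, related to the grouping estimator of Wald (1940), is to average over time. Amjad, Shah, and Shen (2018) obtain consistency by averaging blocks of periods. Sun, Ben-Michael, and Feller (2024) bound the bias after aggregation and point out that aggregation can also erase the signal. Lim (2024) studies $k$ consecutive blocks with a fixed number of controls and no orthogonality between factors and shocks. He recovers the loadings when the block means of the factors have a positive-definite second-moment matrix.

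These are sufficient conditions for particular estimators. They leave open what should be done when the factors are invisible in block means, and whether ranks, higher moments or some other nonlinear method could succeed where all averaging fails.

Our first contribution is a complete class theorem that answers this question. Every error bound that any estimator satisfies in a simple Gaussian model is satisfied, up to a constant, by an estimator that balances weighted fold averages (Theorem 1). The bound may depend on the factor path in any way, and one set of folds matches it at all paths simultaneously.

Our second contribution is the minimax rate for an arbitrary symmetric class $K$ of factor paths. It equals $\sigma/\kappa(K)$, where $\sigma$ is the noise level and $\kappa(K)$ is the smallest sub-Gaussian constant of a distribution on $K$ (Theorem 2). The same quantity decides consistency when shocks are independent of the factors. For convex classes, metric entropy plays the role of the number of folds (Theorem 3). Table 1 lists some consequences.

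| What is known about the factor path | Minimax error, capped at order one |
|---|---|
| Its variation lies between $k$ known blocks | $\sigma\sqrt{k}/a$ |
| It has one break at an unknown date | $\sigma\sqrt{\log\log T_0}/a$ |
| It is monotone | $\sigma(\log T_0\,\log\log T_0)^{1/4}/a$ |
| It is a cycle at an unknown Fourier frequency | $\sigma\sqrt{\log T_0}/a$ |
| Nothing | $\sigma\sqrt{T_0}/a$ |

Table 1: Error in the recovered loadings with $T_0$ pre-treatment periods, when the demeaned path has Euclidean norm at least $a$. See Section 4.

Our third contribution concerns inference. Fold confidence intervals cover the treatment effect in finite samples at every factor path. With suitable folds, their length is of the order of any error bound that an estimator can attain (Theorem 4).

The closest optimality results are those of Donoho (1994) for affine estimators and Juditsky and Nemirovski (2020) for polyhedral estimators. They treat a known linear operator, a convex parameter set, and noise independent of the signal. Here the design is latent and the class need not be convex.

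The probabilistic core of our argument is due to others. Hua, Song, and Tudose (2026), building on Song (2026), solved the convexity problem of Talagrand (1995) by writing a suitably scaled sub-Gaussian vector as a sum of three standard Gaussian vectors. Mazhar (2026) gives a constructive version. Dadush, Garg, Lovett, and Nikolov (2019) established a duality between sub-Gaussian distributions and convex sets of large Gaussian measure. Lemmas 3.1 and 3.2 recast these results in the form we need. What is new is the reduction from synthetic control to this geometry, and the theorems that follow from it.

**Notations:** $\iota$ is a vector of ones and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ without subscripts denote positive universal constants, and $\asymp$ means equality up to such constants. A random vector $X$ is *$s$-sub-Gaussian* if $\mathbb E e^{w'X}\le e^{s^2\|w\|^2/2}$ for all $w$. By Hölder's inequality, these constants add when vectors are added, whatever their dependence. A set $K$ is *symmetric* if $K=-K$.

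**Structure of Paper:** Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 works out examples. The remaining proofs are in the Appendix.

## 2 Model and Test Statistics

### 2.1 Model and Motivation

Unit $0$ is treated and units $1,\dots,J$ are controls, with $J\ge2$. The pre-treatment periods are $\mathcal T_0=\{1,\dots,T_0\}$, with $T_0\ge 2$. The $T_1$ treated periods are $\mathcal T_1=\{T_0+1,\dots,T\}$. For a fixed $\eta\ge1$, let
$$\mathcal W=\{W\in\mathbb R^J:\ \iota'W=1,\ \|W\|_1\le\eta\}.$$
This is the simplex when $\eta=1$.

**Assumption 1** (Factor model)**.** *The observed outcomes are*
$$y_{jt}=c_j+\delta_t+\lambda_t'\mu_j+u_{jt}+\alpha_t1\{j=0,\ t\in\mathcal T_1\}.\tag{2.1}$$
*The parameters $c_j$, $\mu_j\in\mathbb R^F$ and $\alpha=(\alpha_t)_{t\in\mathcal T_1}$ are fixed and unknown, while $\delta_t,\lambda_t,u_{jt}$ are random. With $\mu=(\mu_1,\dots,\mu_J)$, we have $\mu_0=\mu W$ for some $W\in\mathcal W$.*

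The number of factors $F$ is unrestricted. A *model* specifies the parameters, including $W$, and the joint law of the random terms. Let $\lambda$ be the $T\times F$ matrix of factors. We call $m=\lambda\mu$ the *latent path*. It is a $T\times J$ matrix with rows $m_t'$. Let $y_0\in\mathbb R^T$ and the $T\times J$ matrix $y$ collect the treated and control outcomes.

For a series $x$, write $\bar x$ for its pre-treatment mean and $x^\circ=(x_t-\bar x)_{t\in\mathcal T_0}$. Thus $x^\circ$ lies in $\mathcal E=\{x\in\mathbb R^{T_0}:\iota'x=0\}$.

**Definition 2.1.** *For $\sigma>0$, we consider four classes of models.*

1. *$\mathcal S(\sigma)$: each series $u_j=(u_{jt})_{t\le T}$ is $\sigma$-sub-Gaussian.*
2. *$\mathcal S_\perp(\sigma)$: in addition, $u$ is independent of $(\lambda,\delta)$.*
3. *$\mathcal G(\sigma)$: $u_{jt}=\varepsilon_{jt}+\omega\gamma_t1\{j=0\}$ with $\omega\in\{0,1\}$. The $\varepsilon_{jt}$ are i.i.d. $N(0,\sigma^2)$ across units and periods, and the $\gamma_t$ are i.i.d. $N(0,\sigma^2)$.*
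4. *$\mathcal G_0(\sigma)$: the models of $\mathcal G(\sigma)$ with $\omega=0$.*

*Except in $\mathcal S_\perp(\sigma)$, the dependence among $\lambda$, $\delta$ and the shocks, and between $\varepsilon$ and $\gamma$, is unrestricted.*

We have $\mathcal G_0(\sigma)\subset\mathcal G(\sigma)\subset\mathcal S(2\sigma)$. In the terminology of Lim (2024), $\mathcal G_0$ has perfect pre-treatment fit, while $\mathcal G$ allows imperfect fit on a single stationary factor $\gamma_t$.

The class $\mathcal S$ allows serial correlation, cross-sectional dependence and non-stationary shocks. For example, a linear process with coefficients $\psi_s$ and independent $1$-sub-Gaussian innovations qualifies with $\sigma=\sum_s|\psi_s|$. Its tail condition is stronger than the moment condition in Lim (2024).

Competing estimators will only have to work on $\mathcal G$. The estimators that match them will work on all of $\mathcal S$.

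### 2.2 Test Statistic

A vector $z\in\mathcal E$ compares a weighted average over the fold $\{t:z_t>0\}$ with a weighted average over the fold $\{t:z_t<0\}$.

**Definition 2.2.** *A fold system is a non-random sequence $Z=(z_i)_{i\ge1}$ in $\mathcal E$ with $\|z_i\|\le1$. Finite lists are padded with zeros. Define*
$$\|x\|_Z=\sup_{i\ge1}\frac{|z_i'x^\circ|}{\sqrt{1+\log i}},\qquad \widehat W_Z\in\arg\min_{w\in\mathcal W}\|y_0-yw\|_Z.\tag{2.2}$$

The *fold estimator* $\widehat W_Z$ solves a convex program, which is a linear program if the list is finite. It does not use $\sigma$. If $Z$ consists of $k-1$ orthonormal contrasts between $k$ consecutive blocks, the criterion is equivalent to the unpenalized demeaned criterion of Lim (2024), up to scaling and constants depending on $k$.

Given weights $w$, estimate the effect by
$$\widehat\alpha_t(w)=y_{0t}-\bar y_0-(y_t-\bar y)'w.$$
For a level $\theta\in(0,1)$ and a noise bound $\bar\sigma$, put
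$$s_\theta=\sqrt{2\log(6(J+1)/\theta)},\qquad \widehat{\mathcal W}=\{w\in\mathcal W:\|y_0-yw\|_Z\le2\eta\bar\sigma s_\theta\}.$$
We reject a hypothesized value of $\alpha_t$ when it lies outside
$$\widehat I_t=\Big[\min_{w\in\widehat{\mathcal W}}\widehat\alpha_t(w)-3\eta\bar\sigma s_\theta,\ \ \max_{w\in\widehat{\mathcal W}}\widehat\alpha_t(w)+3\eta\bar\sigma s_\theta\Big].\tag{2.3}$$
The interval is empty if $\widehat{\mathcal W}$ is. Finally, let $U_Z=\max_{0\le j\le J}\|u_j\|_Z$.

**Lemma 2.1.** *Let $Z$ be any fold system.*

*(a) If $X$ is $\sigma$-sub-Gaussian and $s\ge2$, then $\mathbb P(\|X\|_Z>\sigma s)\le4e^{-s^2/2}$.*

*(b) Under Assumption 1, $\|m(\widehat W_Z-W)\|_Z\le4\eta U_Z$.*

## 3 Main Results

Section 3.1 proves completeness for the weights. Section 3.2 derives minimax rates, and Section 3.3 turns to the treatment effect. All four theorems are finite-sample statements.

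### 3.1 Completeness of Fold Estimators

How well the weights can be estimated depends on the latent path, so we let error bounds depend on it.

**Definition 3.1.** *A guarantee $\ell$ is a measurable assignment of a seminorm $\ell_m$ on $\mathbb R^J$ to each $T\times J$ matrix $m$. An estimator $\widetilde W$, meaning any possibly randomized function of the panel, meets $\ell$ on a class if*
$$\mathbb P\big(\ell_m(\widetilde W-W)\le1\big)\ge0.9$$
*in every model of the class.*

For instance, $\ell_m(v)=\|v\|/\rho(m)$ promises an error of at most $\rho(m)$. Setting $\rho(m)=\infty$ outside some set of paths promises nothing there. Other seminorms describe accuracy in particular directions. No convexity, smoothness or invariance in $m$ is required.

**Theorem 1** (Completeness)**.** *Suppose that some estimator meets the guarantee $\ell$ on $\mathcal G(\sigma)$. Then there is a fold system $Z$ such that*
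$$\ell_m(v)\le C\Big(J^2\|v\|_\infty+\frac{\|mv\|_Z}{\sigma}\Big)\quad\text{for all }m\text{ and all }v\text{ with }\iota'v=0.\tag{3.1}$$
*Consequently, under Assumption 1 alone and for every realization,*
$$\ell_m(\widehat W_Z-W)\le C\eta\,(J^2+U_Z/\sigma).\tag{3.2}$$
*For every $\bar\sigma$ and every model of $\mathcal S(\bar\sigma)$, the right side is at most $C\eta(J^2+s_\theta\bar\sigma/\sigma)$ with probability at least $1-\theta$.*

The constant does not depend on the sample size, the number of factors, the guarantee or the competitor. The proof rests on the following alternative.

**Lemma 3.1.** *There is a universal $c_*>0$ such that every symmetric set $K\subset\mathcal E$ satisfies at least one of the following.*

*(i) There are a random vector $X$, taking finitely many values in $K\cup\{0\}$, and $N(0,I_{T_0})$ vectors $G,G_+,G_-$ such that*
$$\mathbb P(X\in K)\ge1/3\qquad\text{and}\qquad 2X=2G-G_+-G_-.$$

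*(ii) Some fold system has $\|x\|_Z\ge c_*$ for all $x\in K$.*

We apply the lemma to the set of discrepancies $(mv)^\circ$ that the competitor claims to resolve. Under (i), such a discrepancy can be hidden entirely in Gaussian white noise, which contradicts the claim. Hence (ii) holds, and one fold system detects all of them.

A researcher need not commit to a single guarantee in advance.

**Corollary 3.1** (Adaptation)**.** *Let $\ell^1,\ell^2,\dots$ be guarantees, each met by some estimator on $\mathcal G(\sigma)$. A single fold system satisfies (3.1) and (3.2) for every $\ell^q$, with $C$ replaced by $C\sqrt{1+\log q}$.*

### 3.2 Minimax Rates

Let $K\subset\mathcal E$ be a nonempty symmetric Borel set. A model has *factor class $K$* if $\|\mu_j\|\le1$ for $j=1,\dots,J$ and, almost surely, $(\lambda b)^\circ\in K$ for every unit vector $b\in\mathbb R^F$. With one factor, the second condition says that its demeaned path lies in $K$.

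For a class of models $\mathcal P$, let $R(K;\mathcal P)$ be the infimum of the $r>0$ for which some estimator satisfies
$$\mathbb P\big(\|\mu_0-\mu\widetilde W\|\le r\big)\ge0.9$$
in every model of $\mathcal P$ with factor class $K$. Define
$$\kappa(K)=\inf\{s>0:\text{ some }s\text{-sub-Gaussian vector lies in }K\text{ almost surely}\}.$$
A random sign shows that $\kappa(K)\le\inf_{x\in K}\|x\|$. We read $\sigma/0$ as $\infty$.

#### 3.2.1 Arbitrary Classes

**Lemma 3.2.** *(a) If $X$ is $s$-sub-Gaussian and $\mathbb P(X\in K)\ge1/3$, then $\kappa(K)\le\sqrt3\,s$.*

*(b) Every fold system has $\inf_{x\in K}\|x\|_Z\le2\kappa(K)$, and some fold system has $\inf_{x\in K}\|x\|_Z\ge c_*\kappa(K)/4$.*

**Theorem 2** (Minimax rate)**.** *(a) For every $K$ and $\sigma$,*
$$c\min\Big\{\frac1{J^2},\frac\sigma{\kappa(K)}\Big\}\le R(K;\mathcal G(\sigma))\le R(K;\mathcal S(2\sigma))\le C\eta\min\Big\{1,\frac{\sigma\sqrt{\log J}}{\kappa(K)}\Big\}.$$
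*The upper bound is attained by a fold system that depends only on $K$.*

*(b) If $\sigma>\kappa(K)$, then $R(K;\mathcal S_\perp(\sigma))\ge1/2$.*

Thus, even with shocks independent of the factors, recovery breaks down at a noise level of order $\kappa(K)$.

**Corollary 3.2** (Consistency)**.** *Fix $J$ and $\eta$, and let $K_{T_0}$ be any sequence of classes. As $T_0\to\infty$, the following are equivalent.*

1. *$\kappa(K_{T_0})\to\infty$.*
2. *For some fold systems and every $\sigma$, $\|\mu_0-\mu\widehat W_Z\|\to0$ in probability, uniformly over models of $\mathcal S(\sigma)$ with factor class $K_{T_0}$.*
3. *$R(K_{T_0};\mathcal G(\sigma))\to0$ for some $\sigma>0$.*
4. *$R(K_{T_0};\mathcal S_\perp(\sigma))\to0$ for every $\sigma>0$.*

#### 3.2.2 Convex Classes and Perfect Pre-Treatment Fit

Let $\mathcal C\subset\mathcal E$ be closed, convex and symmetric, and put $K_a=\{x\in\mathcal C:\|x\|\ge a\}$ for $a>0$. This covers bounds on smoothness or total variation. Let $H(a)$ be the logarithm of the largest number of points in $\{x\in\mathcal C:\|x\|=a\}$ whose pairwise distances exceed $a$.

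**Theorem 3** (Entropy as the number of folds)**.** *If $K_{2a}$ is nonempty, then*
$$c\min\Big\{\frac1{J^2},\frac{\sigma\sqrt{H(2a)}}a\Big\}\le R(K_a;\mathcal G_0(\sigma))\le R(K_a;\mathcal S(\sigma))\le C\eta\,\frac{\sigma\sqrt{H(a)\log J}}a.$$

Here the lower bound needs no unmatched factor. For factors whose sample variance stays bounded away from zero, $a$ is of order $\sqrt{T_0}$. The dividing line is then whether the entropy is $o(T_0)$.

**Remark 1.** The results have three limits. First, the rate comparisons are with estimators that do not rely on orthogonality between factors and shocks. Under independence we determine the consistency threshold but not the rate, which can be faster. Second, for general nonconvex classes the unmatched factor cannot be dropped (Example 5). Third, the fold system in Theorem 1 may be long, and we make no general claim about computation.

### 3.3 Inference for Treatment Effect

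The next result also covers competitors that never form weights.

**Theorem 4** (Completeness for treatment effects)**.** *Fix $t\in\mathcal T_1$.*

*(a) For every fold system and every model of $\mathcal S(\bar\sigma)$, $\mathbb P(\alpha_t\in\widehat I_t)\ge1-\theta$.*

*(b) Let $\rho(m)\in(0,\infty]$ be measurable, and suppose that some estimator satisfies $\mathbb P(|\widetilde\alpha_t-\alpha_t|\le\rho(m))\ge0.9$ on $\mathcal G(\sigma)$. Then there is a fold system with the following property. In every model of $\mathcal S(\bar\sigma)$, with probability at least $1-\theta$, the interval $\widehat I_t$ contains both $\alpha_t$ and $\widehat\alpha_t(\widehat W_Z)$, and*
$$\operatorname{length}(\widehat I_t)\le C\eta\,(J^2+s_\theta\bar\sigma/\sigma)\,\rho(m).$$

The competitor may be designed for a narrow set of paths, with $\rho=\infty$ elsewhere. The fold interval matches it on that set and still covers at all other paths. In particular, the factors may move arbitrarily at the treatment date.

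Under stationarity of the residual, the bound $\bar\sigma$ is unnecessary and size can be made asymptotically exact. We use the permutation test of Chernozhukov, Wüthrich, and Zhu (2021), as Lim (2024) does. For hypothesized effects $\alpha_t$, with $\alpha_t=0$ on $\mathcal T_0$, let
$$\widehat r_t=\widehat\alpha_t(\widehat W_Z)-\alpha_t,\qquad \widehat S_i=\sum_{t\in\mathcal T_1}|\widehat r_{t+i}|,\qquad \widehat p=\frac1T\sum_{i=0}^{T-1}1\{\widehat S_i\ge\widehat S_0\},$$
with indices taken modulo $T$.

**Corollary 3.3** (Exact size)**.** *Let $T_0\to\infty$ with $J,\eta,T_1,\sigma,\bar\sigma$ fixed. Suppose some estimator meets $\ell_m(v)=\|v\|1\{m\in\mathcal M_T\}/r_T$ on $\mathcal G(\sigma)$, for sets of paths $\mathcal M_T$ and numbers $r_T\to0$. Take $Z$ from Theorem 1. Consider models in $\mathcal S(\bar\sigma)$ such that*

1. *$\mathbb P(m\in\mathcal M_T)\to1$ and $\max_t\mathbb E\|m_t\|$ is bounded;*
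2. *$e_t=u_{0t}-\sum_{j\ge1}W_ju_{jt}$ is a fixed stationary ergodic process, and $\sum_{t=1}^{T_1}|e_t|$ has a continuous distribution.*

*Then, under the null, $\mathbb P(\widehat p\le\theta)\to\theta$ for every $\theta\in(0,1)$.*

## 4 Examples

We compute $\kappa$ for the classes in Table 1, taking $T_0\ge16$. We use a standard fact (Vershynin, 2018, Sections 2.5–2.6). A variable that is bounded by one and is nonzero with probability at most $p\le1/2$ is $C/\sqrt{\log(1/p)}$-sub-Gaussian after centering.

It follows that the uniform distribution on the $2n$ signed coordinate vectors of $\mathbb R^n$, $n\ge2$, is $C/\sqrt{\log n}$-sub-Gaussian. Indeed, its moment generating function satisfies
$$\frac1n\sum_i\cosh w_i\le1+\frac{\cosh\|w\|-1}{n},\tag{4.1}$$
and the right side is the moment generating function, at $\|w\|$, of such a variable with $p=1/n$.

**Example 1** (Known blocks)**.** Let $\Pi$ project onto the $(k-1)$-dimensional space of contrasts between $k\ge2$ blocks, and let $K=\{x\in\mathcal E:\|\Pi x\|\ge a\}$. Every $s$-sub-Gaussian $X$ has $\mathbb E\|\Pi X\|^2\le(k-1)s^2$. Independent signs on an orthonormal basis of the contrasts give equality. Hence $\kappa(K)=a/\sqrt{k-1}$.

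The positive-definiteness condition of Lim (2024) corresponds to $a^2$ of order $T_0$, so the optimal rate under it is $\sigma\sqrt{k/T_0}$. Taking $k=T_0$ gives the last row of Table 1. □

**Example 2** (Unknown cycle)**.** Let $K$ consist of the multiples, of norm at least $a$, of the $T_0-1$ non-constant real Fourier basis vectors. Listing these vectors gives $\kappa(K)\ge ca/\sqrt{\log T_0}$ by Lemma 3.2(b), and (4.1) gives the reverse inequality. Consecutive blocks, by contrast, annihilate any cycle whose period equals the block length. □

**Example 3** (Unknown break)**.** Let $h_k$ be the vector $(1\{t\le k\})^\circ$ scaled to unit norm. For $k\le k'$,
$$h_k'h_{k'}=\sqrt{\frac{k(T_0-k')}{k'(T_0-k)}}.\tag{4.2}$$
Put $n=\lceil\log_2T_0\rceil$, and let $D$ have columns $h_{2^l}$ for $0\le l<n$. The entries of $D'D$ lie in $[0,2^{-|l-l'|/2}]$, so $\|D\|_{op}\le C$.

Let $K$ consist of the multiples of the $h_k$ of norm at least $a$. By (4.2), each $h_k$ has inner product at least $1/2$ in absolute value with a column of $D$ or its time reversal. Listing these $2n$ vectors gives $\kappa(K)\ge ca/\sqrt{\log n}$. Applying $aD$ to a random signed coordinate vector gives the reverse inequality. Thus $\kappa(K)\asymp a/\sqrt{\log\log T_0}$. □

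**Example 4** (Monotone trend)**.** Let $K$ consist of all monotone $x\in\mathcal E$ with $\|x\|\ge a$. We show that $\kappa(K)\asymp a/(n\log n)^{1/4}$.

Let $Z$ list first $D\iota/\|D\iota\|$ and its time reversal, and then the $2n$ vectors of Example 3. Take $x$ non-increasing, and put $b_l=h_{2^l}'x$. Then $b_l\ge2^{-l/2}\sum_{t\le2^l}x_t\ge0$, so $x_t\le2^{-l/2}b_l$ whenever $2^l\le t<2^{l+1}$. Since also $x_{T_0}\le0$,
$$\sum_t(x_t)_+^2\le\sum_lb_l^2\le(\max_lb_l)\,(D\iota)'x\le C\sqrt{n\log n}\,\|x\|_Z^2.$$
Reversing time and sign bounds the negative part in the same way. Lemma 3.2(b) gives the lower bound on $\kappa(K)$.

For the upper bound, let $B\in\{0,1\}^n$ have independent entries with mean $p=(n\log n)^{-1/2}$, and let $\zeta$ be an independent random sign. The vector $\zeta B=\zeta p\iota+\zeta(B-p\iota)$ is $C/\sqrt{\log n}$-sub-Gaussian. The path
$$X=a\sqrt{2/(np)}\;\zeta DB$$
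is monotone, and $\|DB\|^2\ge\iota'B$. For large $n$, Chebyshev's inequality gives $\mathbb P(\iota'B\ge np/2)\ge1/3$. Lemma 3.2(a) then yields $\kappa(K)\le Ca/\sqrt{np\log n}=Ca/(n\log n)^{1/4}$. For bounded $n$, the bound $\kappa(K)\le a$ suffices.

A linear program with $O(\log T_0)$ contrasts is therefore rate-optimal for monotone factors. □

**Example 5** (The unmatched factor is needed)**.** This example parallels Talagrand's (1995) observation that two summands do not suffice in the convexity problem. Fix $J,\eta,\sigma$. Let $T_0=2N$, $p=N^{-1/2}$ and $A=\sqrt{\log N}$. Let $K$ consist of the vectors $\pm x^\circ$, where
$$x=A\,(p\iota-B,\ 0)\in\mathbb R^N\times\mathbb R^N,\qquad B\in\{0,1\}^N,\qquad \iota'B\le2pN.$$
Drawing $B$ with independent entries of mean $p$ shows, by Markov's inequality and Lemma 3.2(a), that $\kappa(K)\le C$. So no estimator is uniformly consistent on $\mathcal G(\sigma)$.

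On $\mathcal G_0(\sigma)$, choose $w\in\mathcal W$ to minimize the absolute gap between the medians of $y_0-yw$ in the two halves of $\mathcal T_0$. This residual is a constant, plus $\varepsilon_{0t}-\sum_jw_j\varepsilon_{jt}$, plus $\pm\|\mu_0-\mu w\|x_t$ for some $x$ as above.

By the Vapnik–Chervonenkis inequality for half-spaces, the empirical distribution function of the Gaussian term in each half is within $O_p(p)$ of its expectation, uniformly in $w$. The entries with $B_t=1$ alter it by at most $2p$. The gap is therefore $Ap\|\mu_0-\mu w\|+O_p(p)$, uniformly in $w$ and in the model. The minimizer has error $O_p(1/A)$, so $R(K;\mathcal G_0(\sigma))\to0$. □

## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association 105*, 493–505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review 93*, 113–132.

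Amjad, M., D. Shah, and D. Shen (2018). Robust synthetic control. *Journal of Machine Learning Research 19*.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics 214*, 547–563.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *Journal of the American Statistical Association 116*, 1849–1864.

Dadush, D., S. Garg, S. Lovett, and A. Nikolov (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing 15*.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*, 238–270.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association 116*, 1764–1772.

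Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics 12*, 1197–1221.

Fry, J. (2024). A method of moments approach to asymptotically unbiased synthetic controls. arXiv:2312.01209.

Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.

Hua, D., A. Song, and S. Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics 14*, 458–502.

Lim, D. (2024). A k-fold inference for treatment effects. Working paper, Singapore Management University.

Mazhar, O. (2026). A constructive solution to Talagrand's Gaussian convexification problem. arXiv:2609.14832.

Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.

Sun, L., E. Ben-Michael, and A. Feller (2024). Temporal aggregation for the synthetic control method. arXiv:2401.12084.

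Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica 159*, 99–149.

Talagrand, M. (1995). Are all sets of positive measure essentially convex? In *Geometric Aspects of Functional Analysis*. Birkhäuser.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics 11*, 284–300.

## A Proof of Lemmas

### A.1 Auxiliary Results

We use two known facts. In both, $G\sim N(0,I_n)$.

**Fact 1** (Caffarelli, 2000, Theorem 11, combined with Song, 2026, Lemma 2.4)**.** *If $Y$ has density proportional to $\exp(-\|g\|^2/2-\psi(g))$ with $\psi$ smooth and convex, then $Y-\mathbb EY$ has the law of $(G_++G_-)/2$ for some coupling of two $N(0,I_n)$ vectors.*

**Fact 2** (Talagrand, 1987, Theorem 2)**.** *There is a universal $C_1$ with the following property. For every seminorm $N$ on $\mathbb R^n$, there are vectors $w_1,w_2,\dots$ such that*
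$$\|w_i\|\le\frac{C_1\,\mathbb EN(G)}{\sqrt{1+\log i}}\qquad\text{and}\qquad N(x)\le\sup_i|w_i'x|\quad\text{for all }x.$$

The next lemma turns a Gaussian coupling into a limit on estimation. Put $\tau=1/(2J^2)$ and
$$V=\{v\in\mathbb R^J:\iota'v=0,\ \|v\|_\infty\le\tau\},\qquad d(m,v)=\big((m_t-\bar m)'v\big)_{t\in\mathcal T_1}.$$

**Lemma A.1.** *Fix $\mu$ and $\omega\in\{0,1\}$. Let $(\lambda,v)$ be a random pair with finitely many values and $v\in V$. Put $m=\lambda\mu$, and suppose that*
$$(mv)^\circ=\sigma(G_1+\omega G_2)-\sigma(\widetilde G_1+\omega\widetilde G_2)\tag{A.1}$$
*for four $N(0,I_{T_0})$ vectors. Let $L_\lambda$ be seminorms on $\mathbb R^J\times\mathbb R^{T_1}$. Suppose an estimator satisfies*
$$\mathbb P\big(L_\lambda(\widetilde W-W,\ \widetilde\alpha-\alpha)\le1\big)\ge0.9$$
*in every model of $\mathcal G(\sigma)$ with this $\mu$, this $\omega$ and this law of $\lambda$. Then*
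$$\mathbb P\big(L_\lambda(v,-d(m,v))>2\big)\le0.3.$$

*Proof.* **Step 1: two families of models.** Set $\delta=0$ and $c_j=0$ for $j\ge1$. Draw the controls' shocks, and the post-treatment values of $\varepsilon_0$ and $\gamma$, as i.i.d. $N(0,\sigma^2)$ variables independent of everything else. Include the estimator's independent randomization in the probability space.

Let $\xi=(W,c_0,\alpha)$, with $W$ in the simplex. In model $\mathsf A(\xi)$, the pre-treatment values of $(\varepsilon_0,\gamma)$ are $\sigma(G_1,G_2)$. In model $\mathsf B(\xi)$, they are $\sigma(\widetilde G_1,\widetilde G_2)$. For each fixed $\xi$, both models are covered by the hypothesis.

Define the random shift $h=(v,\,-\bar m'v,\,-d(m,v))$. Replacing $\xi$ by $\xi+h$ adds $(mv)^\circ$ to the treated unit's pre-treatment outcomes and changes no other outcome. By (A.1), the panels of $\mathsf A(\xi)$ and $\mathsf B(\xi+h)$ therefore coincide at almost every sample point.

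Say that the estimator *fails* if its error exceeds one in $L_\lambda$. By the triangle inequality, on the event $\{L_\lambda(v,-d(m,v))>2\}$ it fails in $\mathsf A(\xi)$ or in $\mathsf B(\xi+h)$.

**Step 2: averaging over the parameters.** The hypothesis concerns fixed parameters, whereas $h$ is random. We handle this with a nearly flat prior.

Let $b$ bound the coordinates of $h$. Let $\Xi$ be the product of the simplex with $[-r,r]^{1+T_1}$. Let $\Xi'\subset\Xi$ be the subset on which $\min_jW_j\ge\tau$ and the other coordinates lie in $[-r+b,r-b]$. Then $\Xi'+h\subset\Xi$ always. For large $r$, the ratio of volumes is
$$\frac{|\Xi'|}{|\Xi|}=\Big(1-\frac1{2J}\Big)^{J-1}\Big(1-\frac br\Big)^{1+T_1}\ge\frac12.$$

Draw $\xi$ uniformly from $\Xi'$, independently of everything else. Failure in $\mathsf A(\xi)$ has probability at most $0.1$. For $\mathsf B$, change variables at each sample point and apply Fubini's theorem:
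$$\mathbb P(\text{failure in }\mathsf B(\xi+h))\le\frac1{|\Xi'|}\int_\Xi\mathbb P(\text{failure in }\mathsf B(\xi'))\,d\xi'\le0.2.$$
Adding the two bounds completes the proof. □

### A.2 Proof of Lemma 2.1

Since $z_i\in\mathcal E$, demeaning does not change the contrast, and $z_i'X^\circ$ is $\sigma$-sub-Gaussian. For $s\ge2$, a union bound gives
$$\mathbb P(\|X\|_Z>\sigma s)\le2e^{-s^2/2}\sum_ii^{-s^2/2}\le4e^{-s^2/2}.$$

For (b), let $w\in\mathcal W$. Since $\iota'w=1$, the series $y_0-yw$ equals a constant plus $m(W-w)+u_0-\sum_{j\ge1}w_ju_j$. Hence
$$\big|\,\|y_0-yw\|_Z-\|m(w-W)\|_Z\,\big|\le(1+\eta)U_Z\le2\eta U_Z.\tag{A.2}$$
Apply this at $W$ and at the minimizer $\widehat W_Z$. □

### A.3 Proof of Lemma 3.1

If $K$ is empty, (ii) holds. If $0\in K$, then (i) holds with $X=0$. Assume neither is the case, and that (i) fails. Step 1 adapts the softmax coupling of Hua, Song, and Tudose (2026, Proposition 3.3).

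**Step 1: a coupling for a finite set.** Let $A\subset K$ be finite, nonempty and symmetric, and put $\beta=6\log(1+|A|)$. For a family of vectors $a=(a_x)_{x\in A}$ in $\mathbb R^{T_0}$, define
$$\varphi_a(g)=\log\Big(1+\sum_{x\in A}e^{\beta+a_x'(g-x)}\Big),\qquad\Phi(a)=\mathbb E\varphi_a(G).$$
The function $\Phi$ is convex and differentiable. It is coercive, because $\Phi(a)\ge\max_x\mathbb E(a_x'(G-x))_+$. It is also invariant under $(a_x)\mapsto(-a_{-x})$, a map that replaces $\varphi_a(g)$ by $\varphi_a(-g)$. It therefore has a minimizer $a$ for which $\varphi=\varphi_a$ is even.

Given $G=g$, draw $X\in A\cup\{0\}$ with probabilities
$$p_x(g)=e^{\beta+a_x'(g-x)-\varphi(g)}\quad(x\in A),\qquad p_0(g)=e^{-\varphi(g)}.$$
The first-order conditions read $\mathbb E[p_x(G)(G-x)]=0$ for $x\in A$. The same identity holds for $x=0$, because $p_0$ is even. Thus $\mathbb E[G\mid X]=X$.

Given $X=x$, the density of $G$ is proportional to $\exp(-\|g\|^2/2-\varphi(g)+a_x'g)$, with $a_0=0$. Apply Fact 1 conditionally on each value of $X$. On an enlarged probability space, this gives $G-X=(G_++G_-)/2$, where each of $G_\pm$ is standard Gaussian given $X$, and hence unconditionally. Since (i) fails, $\mathbb P(X\ne0)<1/3$.

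**Step 2: a seminorm that is large on $A$.** By the definition of the $p_x$,
$$\varphi(G)=\beta1\{X\ne0\}+a_X'(G-X)-\log p_X(G).$$
The middle term has mean zero. Given $G$, the mean of the last term is the entropy of a distribution on $1+|A|$ points. Hence
$$\mathbb E\varphi(G)\le\beta/3+\log(1+|A|)=\beta/2.$$
So $f=\varphi/\beta$ is even, convex and nonnegative, with $\mathbb Ef(G)\le1/2$. It exceeds one on $A$, and $f(0)\le1/2$ by Jensen's inequality.

Let $N_A$ be the seminorm with unit ball $\{f\le1\}$. Then $N_A\ge1$ on $A$. With $s=1+2f(g)$, convexity gives $f(g/s)\le f(g)/s+f(0)\le1$. Therefore $N_A\le1+2f$ and $\mathbb EN_A(G)\le2$.

If $|w'x|\le N_A(x)$ for all $x$, then $\sqrt{2/\pi}\,\|w\|=\mathbb E|w'G|\le2$. By the Hahn–Banach theorem, $N_A(x)\le3\|x\|$.

**Step 3: passing to $K$.** Take increasing finite symmetric subsets of $K$ whose union is dense in $K$. Their seminorms are $3$-Lipschitz, so a subsequence converges locally uniformly to a seminorm $N$. We have $N\ge1$ on $K$ by continuity, and $\mathbb EN(G)\le2$ by dominated convergence.

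Take $w_i$ from Fact 2 and set $z_i=\sqrt{1+\log i}\;w_i^\circ/(2C_1)$. This is a fold system, and $\|x\|_Z\ge N(x)/(2C_1)$ for $x\in\mathcal E$. So (ii) holds with $c_*=1/(2C_1)$. □

### A.4 Proof of Lemma 3.2

(a) Condition $X$ on $\{X\in K\}$ and multiply by an independent random sign. The result $X'$ lies in $K$. Since $\cosh\ge1$,
$$\mathbb Ee^{w'X'}=\mathbb E[\cosh(w'X)\mid X\in K]\le1+3\big(e^{s^2\|w\|^2/2}-1\big)\le e^{3s^2\|w\|^2/2}.$$

(b) If $X\in K$ is $s$-sub-Gaussian, Lemma 2.1(a) gives $\mathbb P(\|X\|_Z>2s)\le4e^{-2}<1$. This proves the first claim.

For the second, we may assume $\kappa=\kappa(K)>0$. Apply Lemma 3.1 to $4K/\kappa$. Under (i), the vector $X=G-(G_++G_-)/2$ is $2$-sub-Gaussian. Part (a) would then give $4=\kappa(4K/\kappa)\le2\sqrt3$, which is false. Hence (ii) holds. □

## B Proof of Theorems

### B.1 Proof of Theorem 1

Consider the symmetric set
$$K=\Big\{\frac{(mv)^\circ}{2\sigma}:\ m\in\mathbb R^{T\times J},\ v\in V,\ \ell_m(v)>2\Big\}.$$

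**Step 1: alternative (i) of Lemma 3.1 is impossible.** Suppose it holds. To each value of $X$ in $K$, attach a pair $(m,v)$ that represents it as in the definition of $K$. If $X\notin K$, then $X=0$, and we take $m=0$ and $v=0$. This defines a random pair with finitely many values, and
$$(mv)^\circ=2\sigma X=\sigma(G+G)-\sigma(G_++G_-).$$
Apply Lemma A.1 with $\mu=I_J$, $\lambda=m$, $\omega=1$ and $L_m(v,d)=\ell_m(v)$. It gives $\mathbb P(\ell_m(v)>2)\le0.3$. But this probability equals $\mathbb P(X\in K)\ge1/3$, a contradiction.

**Step 2: conclusion.** By Lemma 3.1(ii), there is a fold system with $\|x\|_Z\ge c_*$ on $K$. Take any $m$ and any $v\ne0$ with $\iota'v=0$, and put
$$s=\max\Big\{\frac{\|v\|_\infty}\tau,\ \frac{\|mv\|_Z}{c_*\sigma}\Big\}>0.$$
Then $v/s\in V$ and $\|mv/s\|_Z/(2\sigma)<c_*$. So $(mv/s)^\circ/(2\sigma)\notin K$, which forces $\ell_m(v)\le2s$. This proves (3.1).

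Apply (3.1) to $v=\widehat W_Z-W$. Since $\|v\|_\infty\le2\eta$, Lemma 2.1(b) gives (3.2). Finally, Lemma 2.1(a) and a union bound give $\mathbb P(U_Z>\bar\sigma s_\theta)\le\theta$. □

### B.2 Proof of Theorem 2

Write $\kappa=\kappa(K)$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^J$.

**Upper bound.** Take $Z$ from Lemma 3.2(b), and put $b=\mu(\widehat W_Z-W)$. In a model with factor class $K$,
$$\frac{c_*\kappa}4\|b\|\le\|\lambda b\|_Z=\|m(\widehat W_Z-W)\|_Z\le4\eta U_Z.$$
By Lemma 2.1(a), $U_Z\le C\sigma\sqrt{\log J}$ with probability at least $0.9$. Also $\|b\|\le2\eta$ always.

**Lower bound.** Suppose an estimator attains an error $r\le\tau/3$. Use one factor with $\mu=e_1'$, and extend paths in $K$ by zero after treatment.

Apply Lemma 3.1 to $K'=3rK/(2\sigma)$, and suppose that (i) holds. If $X\in K'$, set $\lambda=2\sigma X/(3r)$ and $v=3r(e_1-e_2)$. Otherwise let $\lambda$ be a fixed element of $K$ and set $v=0$. In both cases $(mv)^\circ=2\sigma X$, so (A.1) holds with $\omega=1$.

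Take $L(v,d)=|\mu v|/r$. This equals $3$ on $\{X\in K'\}$, an event of probability at least $1/3$, which contradicts Lemma A.1. Hence (ii) holds, and Lemma 3.2(b) gives
$$\frac{2\sigma c_*}{3r}\le\inf_{x\in K}\|x\|_Z\le2\kappa.$$
Thus every attainable $r$ is at least $\min\{\tau/3,\ c_*\sigma/(3\kappa)\}$.

**Part (b).** Let $x,\tilde x$ be independent $\sigma$-sub-Gaussian vectors in $K$, extended by zero, and take $\mu=e_1'$. Consider two models in which all unspecified terms are zero:

- $\lambda=x$, $W=e_1$ and $u_1=\tilde x$;
- $\lambda=\tilde x$, $W=e_2$ and $u_0=u_1=x$.

Both belong to $\mathcal S_\perp(\sigma)$ and have factor class $K$. Both produce $y_0=x$, the series $x+\tilde x$ for the first control, and zero for the other controls. The losses are $|\widetilde W_1-1|$ and $|\widetilde W_1|$, and these cannot both be below $1/2$. □

### B.3 Proof of Theorem 3

By symmetry and convexity, both $H(a)$ and $H(2a)$ are at least $\log2$.

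**Upper bound.** Take a largest packing $x_1,\dots,x_M$ as in the definition of $H(a)$, and put $z_i=x_i/a$. For $x\in K_a$, the point $ax/\|x\|$ lies in $\mathcal C$, so it is within distance $a$ of some $x_i$. This gives $z_i'x\ge\|x\|/2$. Hence $\|x\|_Z\ge a/(2\sqrt{1+H(a)})$ on $K_a$, and we conclude as in Section B.2.

**Lower bound.** Now let $x_1,\dots,x_M$ be a largest packing as in the definition of $H(2a)$. Suppose an estimator attains an error $r\le\tau/3$. We build a coupling by resampling from a posterior, and analyze it by Fano's method.

Let $I$ be uniform on $\{1,\dots,M\}$, let $G_1\sim N(0,I_{T_0})$ be independent of $I$, and put
$$Y=\tfrac{3r}2x_I+\sigma G_1.$$
Given $Y$, draw $I'$ from the conditional law of $I$, independently of $I$. Then $(I',Y)$ has the law of $(I,Y)$. So $\widetilde G_1=(Y-\tfrac{3r}2x_{I'})/\sigma$ is standard Gaussian, and
$$\sigma(G_1-\widetilde G_1)=3r\,\frac{x_{I'}-x_I}2.$$

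If $I\ne I'$, set $\lambda=(x_{I'}-x_I)/2$, which lies in $K_a$, and $v=3r(e_1-e_2)$. Otherwise let $\lambda$ be a fixed element of $K_a$ and set $v=0$. Lemma A.1, with $\mu=e_1'$, $\omega=0$ and $L(v,d)=|\mu v|/r$, gives $\mathbb P(I=I')\ge0.7$.

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws, and let $\mathcal I$ denote mutual information. By the data-processing inequality,
$$\mathrm{kl}(0.7,\,1/M)\le\mathcal I(I;I')\le\mathcal I(I;Y)\le\frac{(3ra)^2}{2\sigma^2}.$$
The ratio $\mathrm{kl}(0.7,1/M)/\log M$ is positive for every $M\ge2$ and tends to $0.7$, so it is bounded below. Hence $r\ge c\sigma\sqrt{H(2a)}/a$. □

### B.4 Proof of Theorem 4

(a) Each $u_{jt}-\bar u_j$ is $\sqrt2\,\bar\sigma$-sub-Gaussian. By Lemma 2.1(a), the event
$$E=\Big\{U_Z\le\bar\sigma s_\theta,\ \ \max_j|u_{jt}-\bar u_j|\le\sqrt2\,\bar\sigma s_\theta\Big\}$$
has probability at least $1-6(J+1)e^{-s_\theta^2/2}=1-\theta$.

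On $E$, inequality (A.2) shows that $W\in\widehat{\mathcal W}$, and hence $\widehat W_Z\in\widehat{\mathcal W}$. Also, for all $w\in\mathcal W$,
$$\big|\widehat\alpha_t(w)-\alpha_t+(m_t-\bar m)'(w-W)\big|\le(1+\eta)\sqrt2\,\bar\sigma s_\theta\le3\eta\bar\sigma s_\theta.\tag{B.1}$$
Taking $w=W$ gives $\alpha_t\in\widehat I_t$.

(b) First, $\rho(m)\ge\sigma$ for every $m$. To see this, take a model of $\mathcal G_0(\sigma)$ with this non-random path and $\delta=0$, and shift $\alpha_t$ by $2\sigma$. The total variation distance between the two laws of the panel is $\mathbb P(|N(0,1)|\le1)<0.7$. If $\rho(m)<\sigma$, the two success events would be disjoint, which would require a distance of at least $0.8$.

Next, put $\ell_m(v)=|(m_t-\bar m)'v|/\rho(m)$. Repeat Section B.1, now applying Lemma A.1 with $L_m(v,d)=|d_t|/\rho(m)$. Since $L_m(v,-d(m,v))=\ell_m(v)$, we obtain a fold system satisfying (3.1).

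On $E$, (A.2) gives $\|m(w-W)\|_Z\le4\eta\bar\sigma s_\theta$ for every $w\in\widehat{\mathcal W}$. By (3.1),
$$|(m_t-\bar m)'(w-W)|\le C\eta\,(J^2+s_\theta\bar\sigma/\sigma)\,\rho(m).$$
Combining this with (B.1), (2.3) and $\rho(m)\ge\sigma$ bounds the length. □

## C Proof of Corollaries

### C.1 Proof of Corollary 3.1

Let $Z^q$ be the fold system given by Theorem 1 for $\ell^q$. Enumerate the pairs $(i,q)$ diagonally, so that the $i$-th vector of $Z^q$ has position at most $(i+q)^2$ in a merged system $Z$. Since
$$1+2\log(i+q)\le3(1+\log i)(1+\log q),$$
we have $\|x\|_{Z^q}\le\sqrt{3(1+\log q)}\,\|x\|_Z$. Insert this into (3.1) and apply Lemma 2.1(b). □

### C.2 Proof of Corollary 3.2

Statement 1 implies statement 2 by the upper bound in Section B.2 and Lemma 2.1(a). Statement 2 implies statements 3 and 4 by inclusion of the classes. Statement 3 implies statement 1 by the lower bound in Theorem 2(a). Finally, if $\kappa(K_{T_0})$ is bounded along a subsequence, then Theorem 2(b) contradicts statement 4 for large $\sigma$. □

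### C.3 Proof of Corollary 3.3

Theorem 1 gives $\widehat W_Z-W=o_p(1)$. The rest is the usual argument for the permutation test. With $q_t=m_t+(u_{1t},\dots,u_{Jt})'$, under the null
$$\widehat r_t=e_t-\bar e-(q_t-\bar q)'(\widehat W_Z-W).$$
The ergodic theorem gives $\bar e=o_p(1)$, and $\max_t\mathbb E\|q_t\|$ is bounded. Hence $T^{-1}\sum_t|\widehat r_t-e_t|$ and $\max_{t\in\mathcal T_1}|\widehat r_t-e_t|$ are both $o_p(1)$.

Define $S_i$ like $\widehat S_i$, with $e$ in place of $\widehat r$, and let $\Psi$ be the continuous distribution function of $S_0$. Then $\widehat S_0-S_0=o_p(1)$. For each $\epsilon>0$, the fraction of indices with $|\widehat S_i-S_i|>\epsilon$ is also $o_p(1)$.

At most $T_1$ windows wrap around the end of the sample. By the ergodic theorem and continuity of $\Psi$, the empirical distribution function of the $S_i$ therefore converges uniformly to $\Psi$. It follows that $\widehat p=1-\Psi(S_0)+o_p(1)$, and $\Psi(S_0)$ is uniform on $(0,1)$. □
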